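\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Mean-Field Control with Attractive Coulomb Interaction:\\ the Sharp Cut-off Condition and the Limit Problems beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}
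\maketitle

\begin{abstract}
We study the optimal control of $N$ Brownian particles in $\R^d$, $d\ge3$, with an attractive Coulomb force regularized at scale $\e$. The cost contains the $L^p$ distance between a target and the empirical measure mollified at the same scale. Chen, Wang and Wang showed that optimal controls accumulate at optimal controls of the Keller--Segel equation, for small data and $\e=N^{-\beta}$ with a small $\beta$ depending on the time horizon. We assume instead that the initial density is bounded and that no admissible control causes blow-up within the horizon. We prove that the optimal values converge to the Keller--Segel value if and only if $N\e^d\to\infty$. In that case the error is $O(\e|\log\e|+(N\e^d)^{-1/2})$, and optimal controls approach the set of Keller--Segel optimal controls, even if feedback is allowed. If $N\e^d$ has a finite positive limit, the limit problem has a different cost, given by a Poisson shot noise. If $N\e^d\to0$ and $\e\ge N^{-\beta_0}$ with $\beta_0<1/(d-2)$, the target disappears from the limit problem. An example with $p=2$ and small data shows that the threshold $\beta=1/d$ is sharp for the optimal controls as well.
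\end{abstract}

\section{Introduction}

A control problem for a large population of interacting agents is usually replaced by a control problem for their density. When the interaction is singular, the particle model contains a regularization length $\e$, and the validity of this replacement depends on how $\e$ compares with the number $N$ of agents. We determine the precise condition for a model of chemotaxis whose density solves the parabolic--elliptic Keller--Segel equation.

We first recall some results without control. Interactions regularized at a scale $\e=N^{-\beta}$ go back to Oelschl\"ager \cite{Oel}. Lazarovici and Pickl \cite{LP} treated Coulomb forces with an algebraic cut-off by comparing trajectories in probability. In the plane, Keller--Segel particles can be studied without cut-off \cite{FJ,BJW}. In general dimension, Olivera, Richard and Toma\v{s}evi\'c \cite{ORT} developed the semigroup method of \cite{FLO} and proved strong convergence of the mollified empirical measure before blow-up for $\beta<\frac1{2(d-1)}$. A version with births and deaths is given in \cite{CRT}. Recently, Nguyen and Serfaty \cite{NS} approached singular mean-field limits through mollification at many scales.

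For controlled systems, convergence of minimizers was obtained by Fornasier and Solombrino \cite{FS} in the deterministic case and by Lacker \cite{La} for diffusions. Rates for the value functions, with costs that are Lipschitz in a Wasserstein distance, can be found in \cite{CDJS,Mu}. Games with moderate interaction are studied in \cite{FGL}. The Keller--Segel control problem was derived from particles in \cite{WWC} for $d=2$, and in higher dimensions by Chen, Wang and Wang \cite{CWW}, which is the work closest to ours. Their Theorem 1.1 assumes that the initial density lies in $W^{1,q}$, has a second moment and is small in $L^{d/2}$. It provides $\beta_*>0$ such that, for $\beta<\beta_*$, particle minimizers accumulate at minimizers of the PDE problem. The constraints at the end of the proof of \cite[Proposition 4.2]{CWW} give $\beta_*\le(4d+8\chi T)^{-1}$, where $\chi$ is the sensitivity and $T$ the horizon.

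We show that the correct exponent is $\beta_*=1/d$, independently of $\chi$ and $T$, as long as the controlled equation does not blow up. We also identify what the particles optimize when $\frac1d\le\beta<\frac1{d-2}$.

Throughout, $d\ge3$, $\chi,T>0$, $p\in[2,\infty)$, $q\in(d,\infty)$, $r\in(2,\infty)$ and $0\le l\in L^r(0,T)$. We write $\|\cdot\|_m$ for the norm of $L^m(\R^d)$, and $\|\cdot\|_{m,n}=\|\cdot\|_m+\|\cdot\|_n$. The control space of \cite{CWW}, where $r>1+\frac d2$ is required, is
\[
\X=\big\{f\in L^r(0,T;W^{1,q}(\R^d)):\ \|f_t\|_1+\|f_t\|_{W^{1,q}}\le l(t)\text{ for a.e. }t\big\}.
\]
With the weak topology of $L^r(0,T;W^{1,q})$ it is a compact metrizable space. We fix a nonempty closed set $\KK\subset\X$ of admissible controls, for instance $\KK=\X$.

\subsection{The particle control problem}

Let $\Phi$ be the fundamental solution of $-\Delta$ and $K=\nabla\Phi=-x/(|\mathbb S^{d-1}||x|^d)$. Let $j$ be a smooth radial probability density supported in the unit ball, and $j_a=a^{-d}j(\cdot/a)$. We use the regularization of \cite{CWW}, with the sign for which it converges to $K$:
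\[
K_\e=j_\e*\widetilde K,\qquad \widetilde K(x)=-\frac{x}{|\mathbb S^{d-1}|\,|x|\max\{|x|,2\e\}^{d-1}}.
\]
On a filtered probability space, let $(W_1,\dots,W_N)$ be an $(\cF_t)$-Brownian motion in $\R^{dN}$, and let $\xi_1,\dots,\xi_N$ be $\cF_0$-measurable and independent with density $\rho_0$. Denote by $\cU$ the set of progressively measurable $W^{1,q}$-valued processes with paths in $\KK$. Such controls may depend on the past of all the particles. The deterministic controls form the subset $\KK\subset\cU$. For $f\in\cU$ the system
\begin{equation}\label{sde}
\mathrm dX_i=\chi K_\e*(\mu_t-f_t)(X_i)\dd t+\sqrt2\dd W_i,\qquad X_i(0)=\xi_i,\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{X_i(t)},
\end{equation}
has a unique solution, because its drift is Lipschitz with constant $C_\e(1+l(t))$. Given a target $z\in L^p(\R^d)$, the cost is
\[
J_N(f)=\E\int_0^T\big(\|j_\e*\mu_t-z\|_p+\langle f_t,\mu_t\rangle\big)\dd t .
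\]
We always let $\e=\e_N\to0$, and we put
\[
\lambda_N=N\e^d,\qquad c_N=\|j\|_p\,\lambda_N^{\frac1p-1}.
\]

\subsection{The PDE control problems and the main results}

The macroscopic equation is
\begin{equation}\label{pde}
\partial_t\rho=\Delta\rho-\nabla\cdot(b\rho),\qquad b=\chi K*(\rho-f),\qquad \rho|_{t=0}=\rho_0 .
\end{equation}
By a solution we mean a family of probability densities which is bounded in $L^\infty$ and satisfies Duhamel's formula. There is at most one, and we call it $\rho[f]$. Our hypothesis is
\begin{itemize}
\item[(H)] $\rho_0$ is a bounded probability density, and $\rho[f]$ exists on $[0,T]$ for every $f\in\KK$.
\end{itemize}
For $f\in\cU$, the solution $\rho[f]$ is defined path by path.

For $a\ge0$ let $S(a)=\sum_{y\in\Pi_a}j(y)$, where $\Pi_a$ is a Poisson point process on $\R^d$ of constant intensity $a$. For a bounded probability density $g$ define
\[
H_\lambda(g)=
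\begin{cases}
\|g-z\|_p,&\lambda=\infty,\\[1mm]
\displaystyle\Big(\int_{\R^d}\E\big|\lambda^{-1}S(\lambda g(x))-z(x)\big|^p\dd x\Big)^{1/p},&0<\lambda<\infty,\\[2mm]
0,&\lambda=0,
\end{cases}
\]
and
\[
J^\lambda(f)=\int_0^T\big(H_\lambda(\rho_t[f])+\langle f_t,\rho_t[f]\rangle\big)\dd t .
\]
The functional $J^\infty$ is the Keller--Segel cost of \cite{CWW}, whereas $J^0$ does not involve $z$. Since $S(a)$ has mean $a$ and variance $a\|j\|_2^2$,
\begin{equation}\label{p2}
H_\lambda(g)=\big(\|g-z\|_2^2+\lambda^{-1}\|j\|_2^2\big)^{1/2}\qquad\text{if }p=2,\ 0<\lambda<\infty .
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(H)}. Let $\e\to0$ with $\e\ge N^{-\beta_0}$ for some $0<\beta_0<\frac1{d-2}$, and suppose that $\lambda_N\to\lambda\in[0,\infty]$. Put $\widehat J_N=J_N$ if $\lambda>0$, and $\widehat J_N=J_N-Tc_N$ if $\lambda=0$. Then $J_N$ and $J^\lambda$ attain their minima on $\KK$, and
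\begin{equation}\label{unif}
e_N:=\sup_{f\in\cU}\big|\widehat J_N(f)-\E J^\lambda(f)\big|\longrightarrow0 .
\end{equation}
If $\lambda=\infty$, then for large $N$
\begin{equation}\label{rate}
e_N\le C\big(\e|\log\e|+(N\e^d)^{-1/2}\big).
\end{equation}
Both $\min_\KK\widehat J_N$ and $\inf_\cU\widehat J_N$ differ from $\min_\KK J^\lambda$ by at most $e_N$.

If $f_N\in\cU$ and $J_N(f_N)\le\min_\KK J_N+o(1)$, then the distance from $f_N$ to the set of minimizers of $J^\lambda$ tends to zero in probability. In particular, every weak accumulation point of minimizers of $J_N$ on $\KK$ minimizes $J^\lambda$.
\end{theorem}

For $\e=N^{-\beta}$ the limit cost is therefore
\[
J^\infty\ \text{ if }0<\beta<\tfrac1d,\qquad J^1\ \text{ if }\beta=\tfrac1d,\qquad J^0\ \text{ if }\tfrac1d<\beta<\tfrac1{d-2}.
\]
The second theorem shows that the condition $N\e^d\to\infty$ cannot be weakened.

\begin{theorem}\label{sharp}
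{\rm(a)} Assume {\rm(H)} and let $\e\to0$ at any speed. Then $\min_\KK J_N\to\min_\KK J^\infty$ if and only if $N\e^d\to\infty$.

{\rm(b)} Let $p=2$ and $0<\Lambda<\infty$. There are $\chi\ge1$, $T>0$ and Gaussian densities $\rho_0,z$, with $\chi^2\|\rho_0\|_{d/2}$ as small as we wish, such that the following holds for every sufficiently small constant $l>0$. Hypothesis {\rm(H)} is satisfied with $\KK=\X$, and for every $\lambda\in[0,\Lambda]$ every minimizer $f$ of $J^\lambda$ satisfies $J^\infty(f)>J^\infty(0)$.
\end{theorem}

\begin{remark}
Under the assumptions of \cite[Theorem 1.1]{CWW}, the existence part of that theorem gives (H) with $\KK=\X$. Thus Theorem \ref{main} contains its convergence statement. Hypothesis (H) also holds for every bounded density if $T$ is small. The constant $\Theta$ in the smallness condition $\|\rho_0\|_{d/2}^{d/2}\le\Theta$ of \cite{CWW} is at least $c\chi^{-d}$ when $\chi\ge1$ and $l$ is small enough; see the proof of Lemma 3.5 there. So the data in Theorem \ref{sharp}(b) can be chosen to satisfy that condition. For these data and $\frac1d\le\beta<\frac1{d-2}$, every limit of particle minimizers is worse for the Keller--Segel cost than the zero control. Hence $\beta_*=1/d$ is the largest exponent for which \cite[Theorem 1.1]{CWW} holds in general.
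\end{remark}

\begin{remark}
We do not treat controls that cause blow-up, or the behavior of minimizers for $\beta\ge\frac1{d-2}$. We do not claim that the rate \eqref{rate} is optimal.
\end{remark}

\subsection{Discussion and plan of the paper}

The condition $N\e^d\to\infty$ is the classical consistency condition for kernel density estimators built on independent samples \cite{De}. Here the samples attract each other through a singular force and are steered by a controller who may observe them. Moreover, for $\lambda<\infty$ the cost depends on their arrangement at or below the interparticle distance, which a law of large numbers does not describe. The proof has four steps.

\begin{enumerate}
\item Sections \ref{secN} and \ref{secPDE} give the existence of particle minimizers and the continuity of $f\mapsto\rho[f]$.

\item In Section \ref{secscales} we compare $\mu$ with $\rho[f]$ path by path, which is why feedback is allowed. We use the mild formulation as in \cite{FLO,ORT} and a stopping time as in \cite{CWW}, and we monitor a whole range of scales (compare \cite{NS}). The short-range force is handled by the classical symmetrization of odd kernels.

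\item In Section \ref{secpairs} we count close pairs by applying It\^o's formula to a power of the distance, a device used in the plane in \cite{FJ}. In Section \ref{secdec} we remove the drift during a short final time interval, an idea taken from \cite{FP}. Because $r>2$, this interval can be chosen so that the drift moves a particle much less than $\e$, while the noise moves it much more. The particles then become conditionally independent.

\item In Section \ref{seccost} we compute the cost of dilute and of independent configurations, the latter by Le Cam's Poisson coupling \cite{LC}. The two theorems are proved in Sections \ref{secmain} and \ref{secsharp}.
\end{enumerate}

Elementary kernel estimates are collected in the Appendix. We write $P_t=e^{t\Delta}$, with kernel $G_t$, and
\[
L=1+l,\qquad \kappa=\frac12-\frac1r,\qquad w_\sigma(x)=\sigma^{-d}\Big(1+\frac{|x|}\sigma\Big)^{-d-1},\qquad (\cD F)_t=\int_0^t\nabla\cdot P_{t-s}F_s\dd s .
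\]
Primes on exponents denote H\"older conjugates. Constants $C$ do not depend on $N$ or on the control. From Section \ref{secchaos} on, $N$ is larger than a threshold that does not depend on the control. Note that $\|f_t\|_{1,\infty}\le Cl(t)$ on $\X$, so convergence in $\X$ implies weak convergence in $L^r(0,T;L^2)$.

\section{The control problem for $N$ particles}\label{secN}

The existence of deterministic minimizers is proved in \cite{CWW} through the Liouville equation. We give a short argument that needs no moment of $\rho_0$.

\begin{proposition}\label{exist}
For fixed $N$ and $\e$, the functional $J_N$ is continuous on $\KK$, and hence attains its minimum there.
\end{proposition}

\begin{proof}
Let $f^n\to f$ in $\KK$, and let $X^n,X$ be the corresponding solutions with the same noise. Gronwall's inequality gives, for each sample,
\[
\max_i\sup_{t\le T}|X_i^n(t)-X_i(t)|\le C_\e\max_i\sup_{t\le T}\Big|\int_0^tK_\e*(f^n_s-f_s)(X_i(s))\dd s\Big| .
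\]
The integrals tend to zero for each $t$ because $K_\e\in L^2$, and they are equicontinuous in $t$. So $X^n\to X$ uniformly. By Morrey's inequality, $f^n_t$ is H\"older continuous with constant $Cl(t)$, and point evaluations are bounded on $W^{1,q}$. Hence $\int_0^Tf_t^n(X_i^n(t))\dd t\to\int_0^Tf_t(X_i(t))\dd t$. The tracking term is a bounded continuous function of the positions. Dominated convergence finishes the proof.
\end{proof}

\section{The controlled diffusion-aggregation equation}\label{secPDE}

Duhamel's formula for \eqref{pde} reads $\rho_t=P_t\rho_0-\cD(b\rho)_t$. By Lemmas \ref{kernel}--\ref{gron}, the usual contraction argument in $L^1\cap L^\infty$ gives uniqueness and local existence. The existence time depends only on upper bounds for $\chi$, $\|\rho_0\|_\infty$ and the $L^r$ norm of $t\mapsto\|f_t\|_{1,\infty}$. Sign and mass are preserved, as for any linear Fokker--Planck equation with drift in $L^r(0,T;L^\infty)$.

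\begin{proposition}\label{pdeprop}
Assume {\rm(H)}. The map $f\mapsto\rho[f]$ is continuous from $\KK$ to $L^\infty(0,T;L^1\cap L^\infty)$. In particular $M:=\sup_{f\in\KK,\,t\le T}\|\rho_t[f]\|_\infty$ is finite. Uniformly in $f\in\KK$, the solution $\rho=\rho[f]$ satisfies
\begin{align}
\int_{|x|>2R}\rho_t&\le\int_{|x|>R}\rho_0+\frac CR&&(R\ge1),\label{tight}\\
\|\rho_t-P_\theta\rho_{t-\theta}\|_{1,\infty}&\le C\theta^\kappa&&(0<\theta\le t),\label{timereg}\\
\int_0^T\|j_\e*\rho_t-\rho_t\|_p\dd t&\le C\e|\log\e|&&(\e\le\tfrac12).\label{bias}
\end{align}
\end{proposition}

\begin{proof}
{\it Step 1. The three estimates.} We prove them with constants depending on $\sup_t\|\rho_t\|_\infty$. They become uniform after Step 2. We have $\|b_s\|_\infty+\|b_s\rho_s\|_{1,\infty}\le CL(s)$. Testing the equation with a cut-off at scale $R$ gives \eqref{tight}, and Lemma \ref{heat}(b) gives \eqref{timereg}. For $|y|\le\e$, Duhamel's formula and \eqref{Gdiff} give
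\[
\|\rho_t(\cdot+y)-\rho_t\|_p\le C\e t^{-1/2}+C\int_0^t\min\{(t-s)^{-1/2},\e(t-s)^{-1}\}L(s)\dd s .
\]
Integration in $t$ yields \eqref{bias}. We also record that for every probability density $g$,
\begin{equation}\label{scheffe}
\|g-\rho_t\|_1=2\int(\rho_t-g)_+\le CR^d\|g-\rho_t\|_\infty+2\int_{|x|>2R}\rho_t .
\end{equation}

{\it Step 2. Continuity.} Let $f^n\to f$ in $\KK$, $\rho=\rho[f]$ and $R^n=\chi\cD(\rho\,K*(f^n-f))$. Since $K\in L^{q'}+L^2$, the number $R^n_t(x)$ is the pairing of $f^n-f$ with a function whose $L^{q'}+L^2$ norm at time $s<t$ is at most $C(t-s)^{-1/2}$. As $r'<2$, it follows that $R^n\to0$ pointwise. The functions $R^n$ are uniformly equicontinuous by Lemma \ref{heat}(b). They are dominated by $C\int_0^tL(s)|\nabla G_{t-s}|*\rho_s\dd s$, which is bounded and tight in $L^1$, uniformly in $t$. Hence $R^n\to0$ uniformly, and $\sup_t\|R^n_t\|_{2,\infty}\to0$.

The difference $v=\rho[f^n]-\rho$ satisfies
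\[
v=R^n-\chi\cD\big(v\,K*(\rho+v-f^n)+\rho\,K*v\big).
\]
By H\"older's inequality in time, $y(t)=\|v_t\|_{2,\infty}$ obeys
\[
y(t)^r\le C\sup_s\|R^n_s\|_{2,\infty}^r+C\int_0^t(L+y)^ry^r\dd s .
\]
The right-hand side is continuous in $t$. As long as it is at most $1$, Gronwall's inequality bounds it by $C\sup_s\|R^n_s\|^r_{2,\infty}$. For large $n$ it therefore never reaches $1$, and $\sup_ty(t)\to0$. Convergence in $L^1$ follows from \eqref{tight} and \eqref{scheffe}. Finally $M<\infty$ because $\KK$ is compact.
\end{proof}

\section{Propagation of chaos, uniformly in the control}\label{secchaos}

In this section (H) holds, $f\in\cU$ and $\rho=\rho[f]$. An event has \emph{overwhelming probability} if its complement has probability at most $C_\gamma N^{-\gamma}$ for every $\gamma$, uniformly in $f$.

\subsection{Estimates on all scales above $\e$}\label{secscales}

Let $\delta\in(0,\frac12)$ be independent of $N$, and suppose that
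\begin{equation}\label{delta}
N\e^{d-2}\ge N^{2\delta}.
\end{equation}
In particular $\e\ge1/N$. Put
\[
h=\max\{\e,N^{-(1-\delta)/d}\},\qquad \omega(a)=1+N^{\delta-1}a^{-d},\qquad \eta=h^2+N^{\delta-1}\e^{2-d}.
\]
Then $\omega(h)\le2$, $\eta\le h^2+N^{-\delta}$ and $\eta|\log\e|\to0$. Let $v_t=j_h*(\mu_t-\rho_t)$.

\begin{proposition}\label{scales}
There are a stopping time $\tau\le T$ and an event $\cG\subset\{\tau=T\}$ of overwhelming probability with the following properties. For $t<\tau$,
\begin{equation}\label{balls}
\mu_t(B(x,a))\le Ca^d\omega(a)\qquad(x\in\R^d,\ a\ge\e),
\end{equation}
and for a.e. $t<\tau$,
\begin{equation}\label{ctrl}
|\langle f_t,\mu_t-\rho_t\rangle|\le Cl(t)(h+\|v_t\|_2).
\end{equation}
On $\cG$,
\begin{equation}\label{meso}
\sup_{t\le T}\|v_t\|_{2,\infty}\le C(N^{-\delta/4}+h|\log h|).
\end{equation}
If $h=\e$, then for every $m\in(d,\infty)$,
\begin{equation}\label{mean}
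\sup_{t\le T}\E\big[\one_\cG\|v_t\|_{2,m}\big]\le C_m(\lambda_N^{-1/2}+\e|\log\e|).
\end{equation}
\end{proposition}

We first define $\tau$. Since $j$ is bounded below on some ball, a covering argument gives $C_0\ge1$, depending only on $d$ and $j$, such that every positive measure $\mu$ satisfies
\begin{equation}\label{cover}
\sup_xa^{-d}\mu(B(x,a))+\|P_{a^2}\mu\|_\infty\le C_0\|j_a*\mu\|_\infty\qquad(a>0).
\end{equation}
Let $A=C_0(M+1)+2$, let $\cA$ be the set of radii $2^{-n}h\ge\e$ with $n=0,1,\dots$, and set
\[
\tau=T\wedge\inf\big\{t:\ \|j_a*\mu_t\|_\infty\ge A\omega(a)\text{ for some }a\in\cA\big\}.
\]
Then \eqref{balls} holds, by \eqref{cover} for $a\le h$ and by covering with balls of radius $h$ for $a>h$.

We split the drift in \eqref{sde} as $\chi K^\flat*\mu_t+\widetilde b_t$, where
\[
K^\flat=K_\e-j_h*K_\e,\qquad \widetilde b_t=\chi K_\e*(j_h*\mu_t-f_t).
\]
By Lemma \ref{kernel}, $K^\flat$ is odd, vanishes for $|x|\ge4h$, and is bounded by $C(\e+|x|)^{1-d}$. Summing \eqref{balls} over dyadic shells, and using Lemma \ref{kernel}(b) for $\widetilde b$, we obtain for $t<\tau$ and $\sigma\ge\e$
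\begin{equation}\label{conseq}
\|w_\sigma*\mu_t\|_{1,\infty}\le C\omega(\sigma),\qquad
\sup_x\int|x-y||K^\flat(x-y)|\,\mu_t(\mathrm dy)\le C\eta,\qquad
\|\widetilde b_t\|_\infty\le CL(t).
\end{equation}
For $a\in\cA$, the fluctuations at scale $a$ are described by
\[
Z^a_t=P_tj_a*(\mu_0-\rho_0)-\frac{\sqrt2}N\sum_i\int_0^t\one_{\{s<\tau\}}(\nabla P_{t-s}j_a)(\cdot-X_i(s))\cdot\mathrm dW_i(s).
\]

\begin{lemma}\label{noise}
Let $\zeta_a^2=\omega(a)/(Na^d)$. For $2\le m<\infty$ and $t\le T$,
\begin{equation}\label{Zmom}
\E\|Z_t^a\|_{2,m}^m\le C_m\zeta_a^m .
\end{equation}
Moreover, the event
\[
\cG=\Big\{\sup_{t\le T}\|Z^a_t\|_{2,\infty}\le N^{-\delta/4}\omega(a)\text{ for all }a\in\cA\Big\}
\]
has overwhelming probability.
\end{lemma}

\begin{proof}
Put $y=(Na^d)^{-1}$. Rosenthal's inequality gives
\[
\E|j_a*(\mu_0-\rho_0)(x)|^m\le C(y^{m/2}+y^{m-1})\,j_a*\rho_0(x)\le C\zeta_a^m\,j_a*\rho_0(x).
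\]
We integrate in $x$ and use that $P_t$ is a contraction on $L^m$.

For fixed $(t,x)$, let $V(x)$ be the quadratic variation of the stochastic integral. By Lemma \ref{heat}(a), with $\sigma^2=a^2+t-s$,
\[
V(x)\le\frac CN\int_0^{t\wedge\tau}\sigma^{-d-2}\,w_\sigma*\mu_s(x)\dd s .
\]
Thus $\|V\|_{1,\infty}\le C\zeta_a^2$ by \eqref{conseq}, and $\int V^{m/2}\dd x\le C\zeta_a^m$. The Burkholder--Davis--Gundy inequality gives the $L^m$ part of \eqref{Zmom}. The $L^2$ part follows from Burkholder's inequality in the Hilbert space $L^2$, because $\|V\|_1+N^{-1}\|j_a\|_2^2\le C\zeta_a^2$.

To pass to suprema we use a crude continuity estimate. Burkholder's inequality in $H^d$, together with $\|(P_\theta-1)g\|_{H^d}\le\theta^{1/2}\|g\|_{H^{d+1}}$, gives
\[
\E\|Z_t^a-Z_{t'}^a\|_{H^d}^m\le C_m\|j_a\|_{H^{d+2}}^m|t-t'|^{m/2}.
\]
Also $\|Z^a_0\|_{H^d}\le2\|j_a\|_{H^{d+2}}\le CN^{2d+2}$. By Kolmogorov's criterion and Markov's inequality, $\|Z^a\|_{C^{1/4}([0,T];H^d)}\le N^{2d+3}$ with overwhelming probability. We work on this event. Since $H^d\subset L^2\cap W^{1,\infty}$, the process $Z^a$ varies by at most $C/N$ in $\|\cdot\|_{2,\infty}$ between neighboring points of a time grid of mesh $N^{-4(2d+4)}$.

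By \eqref{Zmom}, outside an event of probability $C_mN^{8d+17-m\delta/8}$ we have $\|Z^a_t\|_{2,m}\le N^{\delta/8}\zeta_a$ at all grid points and for all $a\in\cA$. At these points we apply
\[
\|g\|_\infty\le C\varrho^{-d/m}\|g\|_m+\varrho\|\nabla g\|_\infty,\qquad \varrho=N^{-2d-4}.
\]
For large $m$ we have $\varrho^{-d/m}\le N^{\delta/16}$. Since $\zeta_a\le N^{-\delta/2}\omega(a)$, we get
\[
\sup_t\|Z_t^a\|_{2,\infty}\le CN^{-5\delta/16}\omega(a)+C/N .
\]
As $m$ can be taken arbitrarily large, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{scales}]
{\it Step 1. The mild equation.} It\^o's formula for $(P_{t-s}j_a)(x-X_i(s))$ gives, for $t\le\tau$,
\begin{equation}\label{mild}
j_a*\mu_t-Z_t^a=P_tj_a*\rho_0+\int_0^tP_{t-s}(I_s^a+F_s^a)\dd s,
\end{equation}
where
\[
I_s^a=-\chi\nabla\cdot j_a*\big((K^\flat*\mu_s)\mu_s\big),\qquad F_s^a=-\nabla\cdot j_a*(\widetilde b_s\mu_s).
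\]
Let $\varphi=P_\theta j_a$ and $\sigma^2=a^2+\theta$. Since $K^\flat$ is odd,
\[
P_\theta I_s^a(x)=-\frac\chi2\iint\big(\nabla\varphi(x-y)-\nabla\varphi(x-y')\big)\cdot K^\flat(y-y')\,\mu_s(\mathrm dy)\mu_s(\mathrm dy').
\]
Lemma \ref{heat}(a) and \eqref{conseq} bound this by $C\eta\sigma^{-2}w_\sigma*\mu_s(x)$. Hence, for $s<\tau$,
\begin{equation}\label{IF}
\|P_\theta I_s^a\|_{2,\infty}\le\frac{C\eta\,\omega(a)}{a^2+\theta},\qquad
\|P_\theta F_s^a\|_\infty\le C\theta^{-1/2}L(s)\,\omega(a).
\end{equation}

{\it Step 2. The scale $h$.} Subtracting the equation for $j_h*\rho$ from \eqref{mild}, we find
\[
v_t=Z_t^h+\int_0^tP_{t-s}I_s^h\dd s-\cD\Big(\widetilde b\,v+E+j_h*\big((\widetilde b-b)\rho\big)\Big)_t,
\]
with the commutator
\[
E_s(x)=\int j_h(x-y)\big(\widetilde b_s(y)-\widetilde b_s(x)\big)(\mu_s-\rho_s)(\mathrm dy).
\]
For $s<\tau$, Lemma \ref{kernel}(b) gives $|E_s|\le CL(s)h|\log h|\,j_h*(\mu_s+\rho_s)$. Furthermore,
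\[
\widetilde b-b=\chi\big(K_\e*v-K^\flat*\rho+(K_\e-K)*(\rho-f)\big),
\]
so $\|\widetilde b_s-b_s\|_\infty\le C_m\|v_s\|_{2,m}+ChL(s)$ for $d<m\le\infty$. Together with \eqref{IF}, this shows for $t\le\tau$ that
\begin{equation}\label{vineq}
\|v_t\|_{2,m}\le\|Z_t^h\|_{2,m}+C(h+\eta)|\log h|+C_m\int_0^t(t-s)^{-1/2}L(s)\|v_s\|_{2,m}\dd s .
\end{equation}
On $\cG$, Lemma \ref{gron} with $m=\infty$ yields the bound \eqref{meso} on $[0,\tau]$. In particular $\|j_h*\mu_t\|_\infty\le M+1$ on this interval.

{\it Step 3. The smaller scales.} We work on $\cG$. Let $t\le\tau$, $a\in\cA$ and $t_0=(t-h^2)_+$. By \eqref{mild},
\[
j_a*\mu_t=Z_t^a+P_{t-t_0}(j_a*\mu_{t_0}-Z^a_{t_0})+\int_{t_0}^tP_{t-s}(I_s^a+F_s^a)\dd s .
\]
If $t_0=0$, the middle term equals $P_tj_a*\rho_0\le M$. Otherwise $t-t_0=h^2$, and by \eqref{cover} and Step 2 it is at most $C_0(M+1)+N^{-\delta/4}\omega(a)$. Using \eqref{IF}, we obtain
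\[
\|j_a*\mu_t\|_\infty\le C_0(M+1)+\big(2N^{-\delta/4}+C\eta|\log\e|+Ch^{2\kappa}\big)\omega(a)\le(A-1)\omega(a)
\]
for large $N$. The left-hand side is continuous in $t$, so $\tau=T$ on $\cG$. This proves \eqref{meso}.

{\it Step 4. The remaining bounds.} If $h=\e$, then $\eta\le2\e^2$ and $\zeta_h^2\le2/\lambda_N$. Multiply \eqref{vineq} by $\one_\cG$ and take expectations. Then \eqref{Zmom} and Lemma \ref{gron} give \eqref{mean}.

Finally, $\langle f,\mu-\rho\rangle=\langle f,v\rangle+\langle f-j_h*f,\mu-\rho\rangle$. Morrey's inequality gives $|f-j_h*f|(x)\le Ch^{1-d/q}\|\nabla f\|_{L^q(B(x,h))}$. By Fubini's theorem and \eqref{balls},
\[
\int|f-j_h*f|^q\dd(\mu+\rho)\le Ch^{q-d}\int|\nabla f(y)|^q(\mu+\rho)(B(y,h))\dd y\le Ch^ql^q .
\]
H\"older's inequality now yields \eqref{ctrl}.
\end{proof}

\subsection{Close pairs}\label{secpairs}

For points $x_1,\dots,x_N$ let
\begin{equation}\label{ni}
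n_i=\#\{k\ne i:\ |x_i-x_k|\le2\e\}.
\end{equation}
We write $n_i(t)$ when the points are the particles at time $t$. When $\lambda_N$ is small, \eqref{balls} only gives $n_i(t)\le CN^\delta$. We need to know that most particles have no neighbor at all.

\begin{lemma}\label{pairs}
Under \eqref{delta}, $\displaystyle\E\int_0^\tau\frac1N\sum_in_i(t)\dd t\le C\lambda_N\e^{-\delta}$.
\end{lemma}

\begin{proof}
Let $\alpha=d-2-\delta>0$, $[x]=(\e^2+|x|^2)^{1/2}$ and $\varphi(x)=[x]^{-\alpha}$. Direct differentiation gives $\Delta\varphi\le-\alpha\delta[x]^{-\alpha-2}$ and $|\nabla\varphi|\le\alpha[x]^{-\alpha-1}$. Moreover,
\begin{equation}\label{phidiff}
|\nabla\varphi(x)-\nabla\varphi(y)|\le C|x-y|\big([x]^{-\alpha-2}+[y]^{-\alpha-2}\big).
\end{equation}
Indeed, suppose $[x]\le[y]$. If $|x-y|\le[x]/2$, use the mean value theorem; otherwise bound the two gradients separately.

Write $X_{ik}=X_i-X_k$ and
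\[
Q=\frac1{N^2}\sum_{i\ne k}\varphi(X_{ik}),\qquad D=\frac1{N^2}\sum_{i\ne k}[X_{ik}]^{-\alpha-2}.
\]
By It\^o's formula, the drift of $Q$ equals
\[
\frac2{N^2}\sum_{i\ne k}\Big(\Delta\varphi(X_{ik})+\nabla\varphi(X_{ik})\cdot\widetilde b(X_i)+\frac\chi N\sum_{n}\nabla\varphi(X_{ik})\cdot K^\flat(X_{in})\Big).
\]
Let $t<\tau$. The first term contributes at most $-2\alpha\delta D$. By Young's inequality, the second contributes at most $\frac12\alpha\delta D+CL^2Q$. In the third, the terms with $n=k$ contribute at most $CD/(N\e^{d-2})\le C\eta D$. Exchanging $i$ and $n$ in the other terms, we write their sum as
\[
\frac\chi{N^3}\sum_k\sum_{i,n\ne k}\big(\nabla\varphi(X_{ik})-\nabla\varphi(X_{nk})\big)\cdot K^\flat(X_{in}).
\]
This is at most $C\eta D$ by \eqref{phidiff} and \eqref{conseq}. Since $\eta\to0$,
\[
\E Q_{t\wedge\tau}+\alpha\delta\,\E\int_0^{t\wedge\tau}D_s\dd s\le\E Q_0+C\int_0^tL(s)^2\,\E Q_{s\wedge\tau}\dd s .
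\]
We have $\E Q_0\le\iint|x-y|^{-\alpha}\rho_0(x)\rho_0(y)\dd x\dd y\le C$. Gronwall's inequality gives $\E\int_0^\tau D_s\dd s\le C$. It remains to note that $N^{-1}\sum_in_i\le CN\e^{\alpha+2}D=C\lambda_N\e^{-\delta}D$.
\end{proof}

\subsection{Decoupling near the critical scaling}\label{secdec}

Fix $\nu\in(r',2)$ and put
\[
\delta_1=\frac1{8d}\min\Big\{\frac\nu{r'}-1,\,1-\frac\nu2\Big\},\qquad\theta=N^{-\nu/d}.
\]
In this subsection we assume that
\begin{equation}\label{window}
N^{-\delta_1}\le\lambda_N\le N^{\delta_1}.
\end{equation}
For $\theta\le t<T$ define
\[
Y_i(t)=X_i(t-\theta)+\sqrt2\big(W_i(t)-W_i(t-\theta)\big),\qquad U_t=\frac1N\sum_ij_\e(\cdot-Y_i(t)),\qquad g_t=P_\theta\mu_{t-\theta}.
\]
Given $\cF_{t-\theta}$, the points $Y_i(t)$ are independent Gaussian vectors, and $g_t$ is the average of their densities.

\begin{lemma}\label{dec}
Under \eqref{window}, condition \eqref{delta} holds with $\delta=2\delta_1$. On the corresponding event $\cG$,
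\begin{gather}
\sup_{\theta\le t<T}\big(\|j_\e*\mu_t-U_t\|_p+\|g_t-\rho_t\|_{2,\infty}\big)\le CN^{-\delta_1/2},\label{dec1}\\
\int_0^\theta\big(1+c_N+\|j_\e*\mu_t\|_p\big)\dd t+\int_0^T|\langle f_t,\mu_t-\rho_t\rangle|\dd t\le CN^{-\delta_1/2}.\label{dec2}
\end{gather}
\end{lemma}

\begin{proof}
We have $N^{-(1+\delta)/d}\le\e\le h=N^{-(1-\delta)/d}$. The definition of $\delta_1$ gives
\[
\frac{\theta^{1/r'}}\e\le N^{-3\delta},\qquad h\le\frac h{\sqrt\theta}\le N^{-3\delta},\qquad\theta\le\theta^\kappa=\frac{\theta^{1/r'}}{\sqrt\theta}\le N^{-6\delta},\qquad\omega(\e)\le2N^{2\delta}.
\]
In particular $N\e^{d-2}\ge\lambda_Nh^{-2}\ge N^{2\delta}$. On $\cG$, \eqref{balls} gives $\|j_\e*\mu_t\|_p\le C\omega(\e)$. Together with \eqref{ctrl} and \eqref{meso}, this proves \eqref{dec2}.

Summing \eqref{balls} over dyadic shells gives
\[
\|K^\flat*\mu_t\|_\infty\le C(h+N^{\delta-1}\e^{1-d})\le Ch\,\omega(\e)\le C .
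\]
So the whole drift is bounded by $CL(t)$, and $|X_i(t)-Y_i(t)|\le C\theta^{1/r'}\le C\e N^{-3\delta}$. Consequently
\[
|j_\e*\mu_t-U_t|(x)\le CN^{-3\delta}\e^{-d}\mu_t(B(x,2\e)).
\]
The $L^1\cap L^\infty$ norm of the right-hand side is at most $CN^{-3\delta}\omega(\e)\le CN^{-\delta}$. Next,
\[
g_t-\rho_t=(G_\theta-G_\theta*j_h)*(\mu_{t-\theta}-\rho_{t-\theta})+P_\theta v_{t-\theta}+(P_\theta\rho_{t-\theta}-\rho_t),
\]
and $|G_\theta-G_\theta*j_h|\le Ch\theta^{-1/2}w_{\sqrt\theta}$. By \eqref{conseq}, \eqref{meso} and \eqref{timereg}, each of the three terms is at most $CN^{-\delta/4}$ in $\|\cdot\|_{2,\infty}$. This proves \eqref{dec1}.
\end{proof}

\section{The tracking cost of a configuration}\label{seccost}

In this section $U=N^{-1}\sum_ij_\e(\cdot-x_i)$, and $n_i$ is given by \eqref{ni}. The first lemma is deterministic and explains why a dilute configuration does not see the target.

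\begin{lemma}\label{dilute}
We always have $\|U\|_p\ge c_N$. If $\lambda_N\to0$, then
\[
\big|\|U-z\|_p-c_N\big|\le\frac{Cc_N}N\sum_in_i^{p-1}+o(1),
\]
where $o(1)$ does not depend on the points.
\end{lemma}

\begin{proof}
Let $u_i=N^{-1}j_\e(\cdot-x_i)$, so that $\|u_i\|_p^p=c_N^p/N$. Where $u_i\neq0$, at most $1+n_i$ of these functions are nonzero. Therefore
\[
\sum_iu_i^p\le U^p\le\sum_i(1+n_i)^{p-1}u_i^p .
\]
We integrate, and use $(1+n)^{p-1}\le1+Cn^{p-1}$ for integers $n\ge0$ and $(1+y)^{1/p}\le1+y$ for $y\ge0$. The result is
\[
0\le\|U\|_p-c_N\le\frac{Cc_N}N\sum_in_i^{p-1}.
\]
The support $\Sigma$ of $U$ has measure at most $C\lambda_N$, so $\|z\one_\Sigma\|_p=o(1)$. Hence $y:=\|U-z\one_\Sigma\|_p=\|U\|_p+o(1)$, and $y\to\infty$. Finally $\|U-z\|_p^p=y^p+\|z\one_{\Sigma^c}\|_p^p$, which gives $0\le\|U-z\|_p-y\le\|z\|_p^p\,y^{1-p}=o(1)$.
\end{proof}

\begin{lemma}\label{indep}
Let $\theta\ge\e^2$, and let $x_1,\dots,x_N$ be independent with densities $G_\theta(\cdot-y_i)$. Suppose that $g=N^{-1}\sum_iG_\theta(\cdot-y_i)\le M+1$.
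\begin{itemize}
\item[\rm(a)] If $\lambda_N\ge1$, then $\E\|U-j_\e*g\|_p\le C\lambda_N^{-1/2}$.
\item[\rm(b)] If $\lambda_N\le1$, then $\E n_i^{p-1}\le C\lambda_N$.
\item[\rm(c)] If $z$ is bounded and $\lambda_N$ lies in a fixed compact set $I\subset(0,\infty)$, then
\[
\E\big|\|U-z\|_p^p-H_{\lambda_N}(g)^p\big|\le C\big(N^{-1/2}+(\e/\sqrt\theta)^{1/2}\big).
\]
\end{itemize}
Moreover, for bounded $z$, for $\lambda,\lambda'\in I$ and for any probability densities $g,g'\le M+1$,
\begin{equation}\label{Hcont}
|H_\lambda(g)^p-H_{\lambda'}(g')^p|\le C\big(\|g-g'\|_1+|\lambda-\lambda'|\big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Rosenthal's inequality gives $\E|U-j_\e*g|^p(x)\le C(\lambda_N^{-p/2}+\lambda_N^{1-p})\,j_\e*g(x)$, and (a) follows by integration.

If $n$ is a Poisson variable or a sum of independent Bernoulli variables, its $k$th factorial moment is at most $(\E n)^k$. So, if $\E n\le C$,
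\begin{equation}\label{count}
\E n^k\le C_k\,\E n\qquad(k\ge1).
\end{equation}
Given $x_i$, the variable $n_i$ is such a sum, with mean at most $C\lambda_N$. This proves (b).

For (c), let $\psi_x(u)=|u-z(x)|^p-|z(x)|^p$. For $u\ge0$ we have $|\psi_x'(u)|\le C(1+u^{p-1})$ and $|\psi_x(u)|\le C(u+u^p)$. Put
\[
\Psi=\int\psi_x(U(x))\dd x=\|U-z\|_p^p-\|z\|_p^p .
\]
Deleting the $i$th term of $U$ changes $\Psi$ by at most $C\e^d(1+n_i)^{p-1}$. The Efron--Stein inequality and \eqref{count} give $\operatorname{Var}\Psi\le CN\e^{2d}\le C/N$.

To compute $\E\Psi$, fix $x$ and let $p_i(x)=\mathbb P(x_i\in B(x,\e))\le C(\e/\sqrt\theta)^d$. The sum $m(x)=\sum_ip_i(x)$ satisfies $\|m\|_{1,\infty}\le C$. The Bernoulli and Poisson laws of mean $p_i$ are at total variation distance at most $p_i^2$. Hence the restriction of $\delta_{x_i}$ to $B(x,\e)$ can be coupled with a Poisson process of the same intensity so that they differ with probability at most $p_i^2$. The superposition of these independent processes is Poisson with intensity $Ng$ on the ball. Two Poisson processes can in turn be coupled so that they differ with probability at most the $L^1$ distance of their intensities. We use this to replace $Ng$ by the constant $Ng(x)$.

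After rescaling the ball, we have coupled $U(x)$ with a variable $U'(x)$ distributed as $\lambda_N^{-1}S(\lambda_Ng(x))$, in such a way that
\[
\mathbb P(U(x)\ne U'(x))\le\pi(x):=\sum_ip_i(x)^2+N\int_{B(x,\e)}|g(y)-g(x)|\dd y .
\]
Since $\|\nabla g\|_1\le C\theta^{-1/2}$, we have $\|\pi\|_1\le C\e/\sqrt\theta$. By \eqref{count} and the Cauchy--Schwarz inequality,
\[
\big|\E\psi_x(U(x))-\E\psi_x(U'(x))\big|\le C\pi(x)^{1/2}\big(m(x)+g(x)\big)^{1/2}.
\]
Integration in $x$ gives $|\E\Psi+\|z\|_p^p-H_{\lambda_N}(g)^p|\le C(\e/\sqrt\theta)^{1/2}$, and (c) follows.

For \eqref{Hcont}, couple $S(\lambda g(x))$ and $S(\lambda'g'(x))$ so that they differ with probability at most $C|\lambda g(x)-\lambda'g'(x)|$, and argue in the same way. Replacing the prefactor $1/\lambda$ by $1/\lambda'$ changes the expectation of $\psi_x$ by at most $C|\lambda-\lambda'|g'(x)$, by the bound on $\psi_x'$ and \eqref{count}.
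\end{proof}

\section{The proof of Theorem \ref{main}}\label{secmain}

{\it Step 1. Existence of minimizers.} For $J_N$ this is Proposition \ref{exist}. By Minkowski's inequality, $H_\lambda(g)$ and $\|j_\e*\mu-z\|_p$ are $1$-Lipschitz functions of $z\in L^p$. When $0<\lambda<\infty$ we may therefore assume that $z$ is bounded, both in proving the continuity of $J^\lambda$ and in proving \eqref{unif}. Proposition \ref{pdeprop} and \eqref{Hcont} show that the tracking term of $J^\lambda$ is continuous on $\KK$. The other term is continuous because it pairs a weakly convergent sequence with a strongly convergent one. So $J^\lambda$ attains its minimum.

In the next three steps we estimate the integrands on an event $\cG$ given by Proposition \ref{scales}. Its complement contributes $O(N^{-\gamma})$ for every $\gamma$, because all the costs are bounded by $C\e^{-d}\le CN^d$.

Under \eqref{window}, estimate \eqref{dec2} takes care of the control cost and of the times $t<\theta$. For $t\ge\theta$, \eqref{dec1} shows that $\cG$ is contained in the $\cF_{t-\theta}$-measurable event $\{\|g_t\|_\infty\le M+1\}$. On the latter event, Lemma \ref{indep} applies to $U_t$ conditionally on $\cF_{t-\theta}$.

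\medskip
{\it Step 2. The case $\lambda=\infty$.} By \eqref{bias}, it suffices to show that
\begin{equation}\label{goal}
\E\,\one_\cG\int_0^T\big(\|j_\e*(\mu_t-\rho_t)\|_p+|\langle f_t,\mu_t-\rho_t\rangle|\big)\dd t\le C(\lambda_N^{-1/2}+\e|\log\e|).
\end{equation}
For those $N$ with $\lambda_N\ge N^{\delta_1}$, take $\delta=\delta_1/2$. Then \eqref{delta} holds and $h=\e$. So \eqref{goal} follows from \eqref{ctrl} and \eqref{mean} with $m=\max\{p,d+1\}$.

For the other $N$, \eqref{window} holds. By \eqref{dec1} and Lemma \ref{indep}(a), for $t\ge\theta$,
\[
\E\,\one_\cG\|j_\e*(\mu_t-\rho_t)\|_p\le CN^{-\delta_1/2}+\E\,\one_\cG\|U_t-j_\e*g_t\|_p\le C(N^{-\delta_1/2}+\lambda_N^{-1/2}).
\]
Since $N^{-\delta_1/2}\le\lambda_N^{-1/2}$, we obtain \eqref{goal} again. This proves \eqref{rate}.

\medskip
{\it Step 3. The case $0<\lambda<\infty$.} Now \eqref{window} holds and $\e/\sqrt\theta\to0$. By \eqref{dec1}, \eqref{tight} and \eqref{scheffe}, $\|g_t-\rho_t\|_1\to0$ on $\cG$, uniformly in the sample, in $t\ge\theta$ and in $f$. We compare successively
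\[
\|j_\e*\mu_t-z\|_p,\qquad\|U_t-z\|_p,\qquad H_{\lambda_N}(g_t),\qquad H_\lambda(\rho_t),
\]
using \eqref{dec1}, Lemma \ref{indep}(c) and \eqref{Hcont}, together with $|a-a'|\le|a^p-a'^p|^{1/p}$ for $a,a'\ge0$. It follows that
\[
\E\,\one_\cG\big|\|j_\e*\mu_t-z\|_p-H_\lambda(\rho_t)\big|\to0
\]
uniformly in $t\ge\theta$ and $f$. This gives \eqref{unif}.

\medskip
{\it Step 4. The case $\lambda=0$.} For those $N$ with $\lambda_N\ge N^{-\delta_1}$, we use \eqref{dec1} and apply Lemmas \ref{dilute} and \ref{indep}(b) to $U_t$. For $t\ge\theta$ this gives
\[
\E\,\one_\cG\big|\|j_\e*\mu_t-z\|_p-c_N\big|\le Cc_N\lambda_N+o(1)\le C\lambda_N^{1/p}+o(1)\to0 .
\]
For the other $N$, take $\delta=\min\{\frac12(1-\beta_0(d-2)),\,\delta_1/p^2\}$, so that \eqref{delta} holds. The error in the control cost tends to zero by \eqref{ctrl} and \eqref{meso}. On $\cG$, \eqref{balls} gives $n_i(t)\le CN^\delta$, and hence $n_i^{p-1}\le CN^{\delta(p-2)}n_i$. Lemmas \ref{dilute} and \ref{pairs} yield
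\begin{align*}
\E\,\one_\cG\int_0^T\big|\|j_\e*\mu_t-z\|_p-c_N\big|\dd t&\le C\lambda_N^{1/p}N^{\delta(p-2)}\e^{-\delta}+o(1)\\
&\le CN^{-\delta_1/p+\delta(p-1)}+o(1)\to0 .
\end{align*}
This completes the proof of \eqref{unif}.

\medskip
{\it Step 5. Values and minimizers.} Let $V=\min_\KK J^\lambda$. For every $f\in\cU$ we have $\widehat J_N(f)\ge\E J^\lambda(f)-e_N\ge V-e_N$. Using a minimizer of $J^\lambda$ as a control gives $\min_\KK\widehat J_N\le V+e_N$. This proves the statement on the values.

If $J_N(f_N)\le\min_\KK J_N+o(1)$, then $\E[J^\lambda(f_N)-V]\le2e_N+o(1)$. By compactness and continuity, $J^\lambda-V$ has a positive lower bound outside any open neighborhood of the set of minimizers. Markov's inequality gives the convergence in probability. \qed

\section{The proof of Theorem \ref{sharp}}\label{secsharp}

\begin{proof}[Proof of {\rm(a)}]
If $\lambda_N\to\infty$, then $\e\ge N^{-1/d}$ for large $N$, and Theorem \ref{main} applies. Otherwise $\lambda_N\to\lambda<\infty$ along a subsequence. If $\lambda=0$, Lemma \ref{dilute} gives $J_N\ge T(c_N-\|z\|_p)-C\to\infty$. If $\lambda>0$, Theorem \ref{main} applies along the subsequence, and the values tend to $J^\lambda(f)$ for a minimizer $f$ of $J^\lambda$. For $a>0$ the variable $S(a)$ has mean $a$ and is not constant. The strict Jensen inequality therefore gives $H_\lambda(g)>H_\infty(g)$ for every $g$. Hence $J^\lambda(f)>J^\infty(f)\ge\min_\KK J^\infty$.
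\end{proof}

\begin{proof}[Proof of {\rm(b)}]
We choose the data so that the control cost rewards attraction towards the origin, while the target calls for spreading. Let $g=G_1$ and $m=g(0)=\max g$. For large $R$ take
\[
\rho_0=R^{-d}g(\cdot/R),\qquad z=R^{-d}G_R(\cdot/R),\qquad\chi=R^{(d-3)/2},\qquad T=R^{7/4}.
\]
Then $\chi\ge1$ and $\chi^2\|\rho_0\|_{d/2}=\|g\|_{d/2}/R$. Let $0<l\le cR^{-d}$, with $c$ so small that $R^d\|f_t\|_\infty\le1$ on $\X$. Below, constants do not depend on $R$ or $l$. The symbol $o(\cdot)$ refers to $R\to\infty$ and is uniform in $l$, $f\in\X$, $t$ and $\lambda\in[0,\Lambda]$.

{\it Step 1. Rescaling.} Replace $\rho(t,x)$ by $R^d\rho(R^2t,Rx)$, and likewise $f$ and $z$, keeping the same letters. Then $\rho$ solves \eqref{pde} with initial density $g$, sensitivity $\bar\chi=R^{(1-d)/2}$ and horizon $\bar T=R^{-1/4}$. Also $z=G_R$, $\|f_t\|_1\le l$ and $\|f_t\|_\infty\le1$. For large $R$, local existence gives (H), with
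\begin{equation}\label{close}
\|\rho_t[f]-g\|_\infty\le C(\bar T+\bar\chi\bar T^{1/2})=o(\bar T^{1/2}).
\end{equation}
The cost becomes
\[
R^{d-2}J^\lambda(f)=\int_0^{\bar T}\Big(\phi_\lambda\big(\|\rho_t-z\|_2^2\big)+\langle f_t,\rho_t\rangle\Big)\dd t .
\]
Here $\phi_\infty(y)=R^{d/2}\sqrt y$, $\phi_0=0$, and $\phi_\lambda(y)=R^d(\lambda^{-1}\|j\|_2^2+R^{-d}y)^{1/2}$ otherwise, by \eqref{p2}. For $\lambda\le\Lambda$, the function $\phi_\lambda$ is Lipschitz with constant $\sqrt\Lambda/(2\|j\|_2)$.

{\it Step 2. The response to the control.} Write $\rho=\rho[f]$, $\rho^0=\rho[0]$ and $u=\rho-\rho^0$. Then
\[
u=-\bar\chi\,\cD\big(u\,K*\rho+\rho^0K*u-\rho\,K*f\big).
\]
We have $\|\rho\,K*\varphi\|_1\le\||K|*\rho\|_\infty\|\varphi\|_1\le C\|\varphi\|_1$, and the same holds for $\rho^0$. For large $R$ this gives
\begin{equation}\label{usmall}
\sup_t\|u_t\|_1\le C\bar\chi\bar T^{1/2}l .
\end{equation}
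Testing the equation for $u$ with $g$, we find
\[
\langle u_t,g\rangle=\int_0^t\Big(\langle u,\Delta g\rangle+\bar\chi\langle u\,K*\rho+\rho^0K*u,\nabla g\rangle-\bar\chi\langle\rho\,K*f,\nabla g\rangle\Big)\dd s .
\]
The first two terms contribute $o(\bar\chi\bar Tl)$ by \eqref{usmall}. In the third we replace $\rho$ by $g$, which costs $o(\bar\chi\bar Tl)$ by \eqref{close}. Since $\nabla\cdot K*f=-f$, we have $\langle g\,K*f,\nabla g\rangle=\frac12\langle f,g^2\rangle$. Moreover $\|\rho_t^0-z-g\|_\infty=o(\bar T^{1/2})$. Using \eqref{usmall} once more, we arrive at
\begin{equation}\label{resp}
\langle u_t,\rho_t^0-z\rangle=-\frac{\bar\chi}2\int_0^t\langle f_s,g^2\rangle\dd s+o(\bar\chi\bar Tl).
\end{equation}

{\it Step 3. The minimizers for $\lambda\le\Lambda$.} By \eqref{close}, \eqref{usmall} and the Lipschitz bound on $\phi_\lambda$,
\[
R^{d-2}\big(J^\lambda(f)-J^\lambda(0)\big)=\int_0^{\bar T}\langle f_t,g\rangle\dd t+o(\bar Tl).
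\]
In the original variables, the control $-l\,j_{\sqrt R}/(1+\|j_{\sqrt R}\|_{W^{1,q}})$ belongs to $\X$. After rescaling it equals $-l(1+o(1))j_{1/\sqrt R}$, and its pairing with $g$ is $-l(m+o(1))$. Consequently, if $f$ minimizes $J^\lambda$, the nonnegative function $D_t=ml+\langle f_t,g\rangle$ satisfies $\int_0^{\bar T}D_t\dd t=o(\bar Tl)$. Since $\langle|f_t|,m-g\rangle\le D_t$,
\[
\langle f_t,g^2\rangle=m\langle f_t,g\rangle-\langle f_t,g(m-g)\rangle\le-m^2l+2mD_t .
\]
By \eqref{resp}, $\langle u_t,\rho_t^0-z\rangle\ge\frac12m^2\bar\chi\,l\,t-o(\bar\chi\bar Tl)$.

{\it Step 4. Their Keller--Segel cost.} By convexity of the norm,
\[
\|\rho_t-z\|_2-\|\rho_t^0-z\|_2\ge\frac{\langle u_t,\rho_t^0-z\rangle}{\|\rho_t^0-z\|_2},
\]
and the denominator tends to $\|g\|_2$. Also $|\langle f_t,\rho_t\rangle|\le Cl$. So there is $c'>0$ such that
\[
R^{d-2}\big(J^\infty(f)-J^\infty(0)\big)\ge\bar Tl\,\big(c'R^{d/2}\bar\chi\bar T-C\big)=\bar Tl\,\big(c'R^{1/4}-C\big).
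\]
This is positive for large $R$.
\end{proof}

\appendix
\section{Appendix}

\begin{lemma}\label{kernel}
Let $0<\e\le h\le\frac12$ and $K^\flat=K_\e-j_h*K_\e$.

{\rm(a)} The kernel $K_\e$ is odd, equals $K$ for $|x|\ge3\e$, and satisfies $|\nabla^nK_\e|\le C_n(\e+|x|)^{1-d-n}$. The kernel $K^\flat$ is odd, vanishes for $|x|\ge4h$, and satisfies $|K^\flat|\le C(\e+|x|)^{1-d}$. Moreover $\|K_\e-K\|_1+\|K^\flat\|_1\le Ch$.

{\rm(b)} For $K'\in\{K,K_\e\}$, $d<m\le\infty$ and $|x-y|\le h$,
\[
\big\||K'|*|g|\big\|_\infty\le C_m\|g\|_{2,m},\qquad|K'*g(x)-K'*g(y)|\le Ch|\log h|\,\|g\|_{2,\infty}.
\]
\end{lemma}

\begin{proof}
The components of $K$ are harmonic away from the origin and $j$ is radial. The mean value property gives $K_\e=K$ for $|x|\ge3\e$ and $j_h*K_\e=K$ for $|x|\ge4h$. The derivative bounds follow from the scaling $K_\e=\e^{1-d}K_1(\cdot/\e)$. For $|x|\le4h$ we have $|j_h*K_\e(x)|\le Ch^{-d}\int_{|y|\le5h}|y|^{1-d}\dd y\le Ch^{1-d}$. This gives the bound on $K^\flat$, and the $L^1$ bounds follow by integration.

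The function $|x|^{1-d}$ lies in $L^{m'}$ inside the unit ball and in $L^2$ outside it, which gives the first inequality in (b). For the second, split the convolution integral according to whether the distance to $x$ is below $2h$, between $2h$ and $1$, or above $1$. Use the bound on $K'$ in the first region and the bound on $\nabla K'$ in the other two. The contributions are at most $Ch\|g\|_\infty$, $Ch|\log h|\|g\|_\infty$ and $Ch\|g\|_2$.
\end{proof}

\begin{lemma}\label{heat}
{\rm(a)} Let $\varphi=P_\theta j_a$ and $\sigma^2=a^2+\theta$. Then $|\nabla^n\varphi|\le C_n\sigma^{-n}w_\sigma$ and
\[
|\nabla\varphi(x)-\nabla\varphi(y)|\le C\sigma^{-2}|x-y|\big(w_\sigma(x)+w_\sigma(y)\big).
\]
{\rm(b)} If $1\le m\le\infty$ and $\|F_s\|_m\le L(s)$, then $\|\int_{t-\theta}^t\nabla\cdot P_{t-s}F_s\dd s\|_m\le C\theta^\kappa$. If $m=\infty$, then $\cD F$ has a modulus of continuity on $[0,T]\times\R^d$ that does not depend on $F$.
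\end{lemma}

\begin{proof}
For the first bound in (a), put the derivatives on $j_a$ if $\theta\le a^2$ and on $G_\theta$ otherwise. The second follows from the mean value theorem if $|x-y|\le\sigma$, and from the bound on $\nabla\varphi$ if $|x-y|>\sigma$. Part (b) follows from H\"older's inequality in time, the bound $\|\nabla G_\theta\|_1\le C\theta^{-1/2}$, and
\begin{equation}\label{Gdiff}
\|\nabla G_{\theta+\theta'}(\cdot+y)-\nabla G_\theta\|_1\le C\theta^{-1/2}\min\big\{1,\ |y|\theta^{-1/2}+\theta'\theta^{-1}\big\}\qquad(\theta'\ge0).
\end{equation}
\end{proof}

\begin{lemma}\label{gron}
Let $y\ge0$ be bounded and measurable on $[0,T']$, where $T'\le T$. If
\[
y(t)\le y_0+C\int_0^t(t-s)^{-1/2}L(s)y(s)\dd s
\]
for a constant $y_0$, then $y\le C'y_0$, with $C'$ depending only on $C$, $r$, $T$ and $\|L\|_{L^r}$.
\end{lemma}

\begin{proof}
Since $r'<2$, H\"older's inequality gives $y(t)^r\le C''y_0^r+C''\int_0^tL^ry^r\dd s$. Now apply Gronwall's inequality.
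\end{proof}

\end{document}
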